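# Anti-Unification of Terms and Higher-Order Patterns Modulo Disjoint Combinations of A, C, I, and U: A Classification over One Base Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equational anti-unification for first-order terms, and for simply typed lambda terms over one base type whose generalizations must be higher-order patterns. Besides free symbols, the signature has finitely many binary symbols on the base type. Each satisfies some combination of associativity, commutativity, idempotence, and the unit laws, and different symbols have different units. We determine the generalization type of every such theory in both settings. Finite minimal complete sets always exist exactly when there is at most one unit and at most one idempotent symbol, which must be associative. The first-order problem is infinitary exactly when there is at most one unit, idempotent symbols exist, and none of them is associative or unital. All remaining theories are nullary. Patterns behave in the same way, except that an infinitary theory becomes nullary if it has an associative-commutative symbol, or a commutative symbol but no commutative idempotent one. In all these theories, it is decidable whether a given generalization is least general.

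## 1 Introduction

A generalization of two terms is a term of which both are instances, and anti-unification is the search for the least general ones (lggs). Two first-order terms have exactly one lgg up to renaming [21, 23]. Modulo an equational theory, a minimal complete set of generalizations may be a singleton, finite, or infinite, or it may fail to exist. The worst case that occurs is the *type* of the theory: unitary, finitary, infinitary, or nullary. The type determines what an algorithm can be asked to return.

Cerna and Kutsia [11] joined equational anti-unification [1] with anti-unification for higher-order patterns [5, 18]. They showed that the problem is finitary when each symbol is free, associative (A), commutative (C), or both, and their algorithm lets every symbol carry its own axioms. This raises two questions. How far can axioms be mixed before lggs cease to exist? Do bound variables change the answer?

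We answer both for the four standard axioms: A, C, idempotence (I), and the unit laws (U). We assume one base type, binary equational symbols on that type, distinct units for distinct symbols, and an unlimited supply of free symbols. For a nonempty theory, the types are as follows.

| Theory | First-order terms | Patterns |
|---|---|---|
| At most one unit; no idempotent symbol, or exactly one and it is associative | finitary | finitary |
| At most one unit; there are idempotent symbols, none associative or unital | infinitary | infinitary if (S) holds, nullary otherwise |
| Every other theory | nullary | nullary |

The condition in the second row is:

**(S)** Either no symbol is commutative, or some idempotent symbol is commutative and no associative symbol is commutative.

In particular, a single symbol with just the axioms I and U is nullary, and making it associative gives a finitary theory. One associative idempotent symbol is finitary, while two are nullary.

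Condition (S) originates in the Merge rule of [11], which identifies two variables whose values differ by a permutation of bound variables. Modulo commutativity this permutation need not be unique, and idempotence allows a generalization to use several choices at once. Suppose the only axioms say that $g$ is commutative and $f$ is idempotent. Then $\lambda x,y.\,h(g(x,y))$ and $\lambda x,y.\,c$ have the generalizations
$$\lambda x,y.\,X(x,y)\;\prec\;\lambda x,y.\,f(X(x,y),X(y,x))\;\prec\;\cdots$$
and no lgg. If we add a commutative idempotent symbol $m$ to the signature, then $\lambda x,y.\,m(X(x,y),X(y,x))$ becomes their lgg. Such a symbol can absorb every symmetry group of order $2^n$, but not the symmetries of order three that an associative-commutative symbol creates.

The hardest part of the classification is the existence of minimal complete sets in the second row. There, generalizations have unbounded size, and instantiating one may create new ways of matching it to the input.

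Several first-order entries were known; see the survey [15, Table 3]. These are the finitary types of A, C, and AC [1] and of one non-idempotent unital symbol [14], nullarity for various theories with two units [8, 14], and the infinitary type of pure idempotence [13], which builds on an example of Pottier [22]. The survey also lists CI and AI as infinitary. Our results confirm the first entry and correct the second. A later claim that one AI symbol is nullary was retracted by its author because finitely generated idempotent semigroups are finite [9]. We use that finiteness theorem [17] in Section 4.

The combination method of [3] requires collapse-free theories and so excludes I and U. With binders, earlier work covers A, C, and AC [11, 19] and units [12]. We know of no earlier treatment of idempotence for patterns. Without the pattern restriction, even the empty theory is nullary [10]. Without free symbols or constants, idempotent theories are unitary [16], so our assumption on free symbols matters.

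Section 2 fixes the setting, and Section 3 develops the common tools. Sections 4, 5, and 6 treat the finitary, infinitary, and nullary cases. Section 7 assembles the classification and shows how to recognize lggs.

## 2 Preliminaries

Types are built from one base type $\delta$. There are infinitely many *free constants* of each type and finitely many *equational symbols* of type $\delta\to\delta\to\delta$. Each equational symbol $f$ has a nonempty set $\mathit{Ax}(f)$ of axioms, chosen from
$$\mathsf A:\ f(f(x,y),z)=f(x,f(y,z)),\qquad \mathsf C:\ f(x,y)=f(y,x),$$
$$\mathsf I:\ f(x,x)=x,\qquad \mathsf U:\ f(x,e_f)=x=f(e_f,x).$$
Different unital symbols have different *units* $e_f$. Conditions that mention $e_f$ are to be ignored when $f$ is not unital. The theory $\mathcal E$ is the union of all these axioms. A *band symbol* is one that is both associative and idempotent.

Terms are kept in $\eta$-long $\beta$-normal form, and $=$ means equality modulo $\alpha$-conversion and $\mathcal E$. We call bound variables *names* and free variables simply *variables*. A name is *loose* in a subterm if it occurs there without its binder. A term is *ground* if it has no variables. Patterns of type $\delta$ are given by
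$$p::=X(\vec x)\ \mid\ h(\lambda\vec y_1.p_1,\dots,\lambda\vec y_n.p_n)\ \mid\ e_f\ \mid\ f(p_1,p_2),$$
where $\vec x$ is a list of distinct names and $h$ is a free constant or a name. The first two forms are *variable atoms* and *rigid atoms*. The $p_i$ are the *immediate subterms*. The *top atoms* of a pattern are those reached from its root through equational symbols only.

A substitution maps $X$ to a term $\lambda\vec x.r$ with no loose names. Substitutions commute with type-preserving permutations of names and create no loose names. We write $p\preceq p'$ if $p\sigma=p'$ for some $\sigma$, and then call $p'$ an *instance* of $p$. No axiom erases an atom, so between patterns it suffices to substitute patterns.

**Given:** Terms $s$ and $t$ of the same type, written $s\triangleq t$.

**Find:** A minimal complete set of their generalizations, that is, of patterns $p$ with $p\preceq s$ and $p\preceq t$.

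A set of generalizations is *complete* if it contains an instance of every generalization, and *minimal* if its elements are pairwise incomparable. An *lgg* is a $\preceq$-maximal generalization. A minimal complete set exists if and only if every generalization has an lgg among its instances. It then consists of one lgg from each equivalence class.

We may assume that $s$ and $t$ are ground, by replacing their variables with fresh constants, different ones for the two terms. We also strip their common $\lambda$-prefix, so all terms considered have type $\delta$.

The *first-order problem* has inputs of type $\delta$ without names. Generalizations of such inputs are again first-order. Hence first-order lower bounds hold for patterns, and upper bounds for patterns hold for first-order terms.

We need the usual layered normal forms for a disjoint union of theories (cf. [4, Chapter 9]). Let $N$ be the set of patterns of type $\delta$ modulo equality.

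**Lemma 1 (Normal forms).** *The set $N$ is partitioned into atoms, units, and, for each equational symbol $f$, a set of $f$-nodes, with the following properties.*

1. *Atoms are equal only if they have the same head and equal arguments.*
2. *With the operation $f$ and the constant $e_f$, the set $N$ is the free $\mathit{Ax}(f)$-algebra on the $f$-generators, that is, the elements that are neither $f$-nodes nor $e_f$.*
3. *Every map from atoms to $N$ extends to a map on $N$ that fixes the units and commutes with the equational symbols.*

*Proof.* Construct a set inductively from units, formal atoms, and $f$-nodes. An $f$-node is an element of the free $\mathit{Ax}(f)$-algebra over already constructed $f$-generators that is neither a generator nor the unit. This set has properties 1 and 2, so it satisfies $\mathcal E$, and equal patterns evaluate to the same element. By induction, every pattern is equal to a fixed representative of its evaluation. The constructed set is therefore $N$. Property 3 follows by recursion along the construction. ∎

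For associative $f$, the free algebra consists of words, multisets, finite sets, or elements of a free idempotent semigroup. For non-associative $f$, it consists of binary trees, unordered if $f$ is commutative and without equal siblings if $f$ is idempotent. A unit is simply adjoined. We use the theorem of Green and Rees [17]: *a finitely generated free idempotent semigroup is finite, and its word problem is decidable.*

Define the *size* on $N$ by $|X(\vec x)|=|e_f|=1$ and $|h(\lambda\vec y_1.p_1,\dots,\lambda\vec y_n.p_n)|=1+\sum_i|p_i|$. The size of an $f$-node is the sum of the sizes of its generators. They are counted with multiplicity, except that for a band symbol each distinct generator counts once. The description of $N$ gives the following facts.

- **(F1)** $|f(u,v)|\ge\max(|u|,|v|)$. Hence $|r\sigma|\le|p\sigma|$ whenever $r$ is a subterm of $p$.
- **(F2)** Suppose $f$ is not a band symbol, $u,v\ne e_f$, and $u\ne v$ if $f$ is idempotent. Then $f(u,v)$ is an $f$-node of size $|u|+|v|$. If $f$ is not associative, this node determines $u$ and $v$, up to order if $f$ is commutative.
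- **(F3)** If $u$ is an $f$-generator and $v\notin\{u,e_f\}$, then $f(u,v)$ and $f(v,u)$ are $f$-nodes of size greater than $|u|$.
- **(F4)** If $f(u,v)$ is not an $f$-node, then each of $u,v$ equals $f(u,v)$ or $e_f$. If neither is $e_f$, then $f$ is idempotent.
- **(F5)** Equal patterns have the same variables, free constants, loose names, and top atoms. Equal first-order terms contain the same atoms.
- **(F6)** Over finite sets of variables, constants, and loose names, there are finitely many elements of each size, and they can be listed.

## 3 Towards the Classification: Values and Ranks

A *value* is a pair of ground patterns of type $\delta$. A *valuation* $w=(w_1,w_2)$ is a pair of ground substitutions. It gives a pattern $r$ the value $rw=(rw_1,rw_2)$, whose components are the *left* and *right value* of $r$. A *witness* for a generalization $p$ is a valuation of its variables with $pw=(s,t)$.

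By (F1), (F5), and (F6), a generalization has finitely many witnesses, and they can be computed. For the same reason $\preceq$ is decidable. Replacing the variables of a generalization by patterns with the same values gives another generalization.

A valuation is *lean* if:

- **(L1)** no variable atom has the value $(e,e)$ for a unit $e$;
- **(L2)** every argument of a variable atom is loose in its value;
- **(L3)** atoms with different variables never have the same value.

The next lemma is the semantic content of the Solve and Merge rules of [5, 11].

**Lemma 2 (Merging).** *From $s,t$ one can compute a finite set $V$ of variables and a lean valuation $w^0$ of $V$ with the following property. Every generalization $p$ with witness $w$ has an instance over $V$ with witness $w^0$, obtained by replacing each variable atom by a unit or an atom over $V$ of the same value.*

*Proof.* The value of a variable atom of $p$ has components of size at most $\max(|s|,|t|)$. It uses only free constants of $s,t$ and names whose types are types of names in $s,t$. Up to permutations of names, there are finitely many such values.

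For each class other than those of the pairs $(e,e)$, choose a representative $q$, list its loose names as $\vec z$, and take a variable $Z_q$ with $Z_q(\vec z)w^0=q$. If $X(\vec x)w=\pi q$, substitute $\lambda\vec x.Z_q(\pi\vec z)$ for $X$. If $X(\vec x)w=(e,e)$, substitute $\lambda\vec x.e$. ∎

When there is at most one unit, we denote it by $e$. We put $\|e\|=0$ and $\|u\|=|u|$ for $u\ne e$. The *rank* of a value is $\rho(u,v)=\|u\|+\|v\|$. The rank of a pattern under a valuation is the rank of its value.

**Lemma 3 (Ranks).** *Suppose there is at most one unit, and let $w$ satisfy (L1).*

1. *A pattern with value $(e,e)$ is equal to $e$.*
2. *Let $r$ be a shortest representative of its class, and let $r'$ be an immediate subterm of $r$. Then $\rho(r'w)\le\rho(rw)$. Equality requires $r=f(r_1,r_2)$ with $f$ idempotent. If this $f$ is neither associative nor unital, equality also requires $r_1w=r_2w=rw$.*

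*Proof.* By (F4), $f(u,v)=e$ implies $u=v=e$. So a top atom of a pattern with value $(e,e)$ would have that value too, which is impossible. The pattern is therefore ground and equals $e$.

The same implication and (F1) give $\|f(u,v)\|\ge\max(\|u\|,\|v\|)$. A rigid head increases the rank strictly.

Let $r=f(r_1,r_2)$ with $f$ not idempotent. If $f$ is not unital, (F2) gives a strict increase in both components. If $f$ is unital, then $\|f(u,v)\|=\|u\|+\|v\|$. Since $r$ is shortest, neither $r_i$ equals $e$. By part 1 both have positive rank, and the increase is again strict.

Finally, let $f$ be idempotent but neither associative nor unital. If $r_1w\ne r_2w$, then (F2) gives a strict increase in a component where they differ. ∎

For lower bounds we need atoms that no further instantiation can identify. Take free constants $a_1,a_2,b_1,b_2$ and a free $k$ of arity four. For $i,j\in\{1,2\}$ put
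$$\alpha_i=k(a_i,a_i,b_1,b_2),\qquad \beta_j=k(a_1,a_2,b_j,b_j).$$
Let $r_{ij}$ be the atom with head $k$ that has $a_i$ in position $i$, $b_j$ in position $2+j$, and fresh variables elsewhere. We give these variables the values that make $(\alpha_i,\beta_j)$ the value of $r_{ij}$.

**Lemma 4 (Markers).** *Let $s,t$ be first-order. Suppose the atoms with head $k$ are $\alpha_1,\alpha_2$ in $s$ and $\beta_1,\beta_2$ in $t$. If an instance of $r_{ij}$ occurs in a generalization of $s\triangleq t$, it has the value $(\alpha_i,\beta_j)$ under every witness.*

*Proof.* By (F5) its value is some $(\alpha_{i'},\beta_{j'})$. Position $i$ forces $i'=i$, and position $2+j$ forces $j'=j$. ∎

## 4 Finitary Case

**Theorem 5.** *Suppose there is at most one unit, and either no idempotent symbol or exactly one, which is associative. Then every problem has a finite, computable minimal complete set of generalizations. If $\mathcal E\neq\emptyset$, some first-order problem has two incomparable lggs.*

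*Proof.* Take $V$ and $w^0$ from Lemma 2, and consider patterns over $V$ and the free constants of $s,t$. We show by induction on $n$ that, for every finite set of loose names, finitely many of these patterns have rank at most $n$.

Let $f$ be the band symbol, if there is one. A pattern that is not an $f$-node has a shortest representative whose root is not $f$, by (F4). By Lemma 3, its immediate subterms have rank less than $n$. There are finitely many possible roots, so the induction hypothesis leaves finitely many such patterns. An $f$-node of rank at most $n$ is a product of these patterns. By the Green–Rees theorem, there are finitely many such products.

The argument is effective. For $n=\rho(s,t)$, Lemma 2 shows that the patterns with value $(s,t)$ form a finite complete set. Since $\preceq$ is decidable, this set can be minimized.

For the last claim, let $g$ be any equational symbol. It suffices to find two generalizations with no common instance that is a generalization.

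Suppose $g$ is commutative or a band symbol, and consider $g(\alpha_1,\alpha_2)\triangleq g(\beta_1,\beta_2)$. One generalization is $g(r_{11},r_{22})$. Another is $g(r_{12},r_{21})$ in the commutative case and $g(r_{11},g(r_{12},r_{22}))$ in the band case. Suppose a common instance is a generalization. By Lemma 4 it has a top atom of value $(\alpha_1,\beta_2)$, although all its top atoms have value $(\alpha_1,\beta_1)$ or $(\alpha_2,\beta_2)$. This is a contradiction.

Otherwise $g$ is neither commutative nor idempotent, so it is associative or unital. Consider
$$g(g(c,a),g(b,c))\triangleq g(g(d,b),g(a,d)).$$
Some generalization is built from $g$, variables, and an occurrence of $a$. For associative $g$, take $g(X,g(a,Y))$. For unital $g$, write the inputs as $C[a]$ and $C'[a]$. In $C[C'[a]]$, replace each side term $u$ of $C$ by a variable of value $(u,e)$, and each side term $v$ of $C'$ by a variable of value $(e,v)$.

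The same construction works for $b$. A common instance of the two generalizations has both $a$ and $b$ in its left-to-right sequence of $g$-generators. Substitution preserves their relative order, but the two inputs order them differently. ∎

## 5 Infinitary Case

### 5.1 Generalizations of Unbounded Size

The following construction refines the examples of [13, 22] by using markers as leaves.

Let $f,g$ be idempotent, where either $f\ne g$, or $f=g$ is not associative. Put $\alpha=g(\alpha_1,\alpha_2)$, $\beta=f(\beta_1,\beta_2)$, and
$$R=g(f(r_{11},r_{12}),f(r_{21},r_{22})),\qquad R'=f(g(r_{11},r_{21}),g(r_{12},r_{22})),$$
$$u_0=R,\qquad u_{n+1}=g(f(u_n,R'),R).$$
By idempotence, $R$, $R'$, and all $u_n$ have the value $(\alpha,\beta)$.

**Lemma 6.** *If the four atoms $r_{ij}\vartheta$ are distinct, then $|u_n\vartheta|\ge n$. Consequently, $\alpha\triangleq\beta$ has no finite complete set of generalizations.*

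*Proof.* Let $f\ne g$. By (F3) and (F5), $R\vartheta$ is a $g$-node and $R'\vartheta$ is an $f$-node. If $u_n\vartheta$ is a $g$-node, then by (F3) $f(u_n,R')\vartheta$ is a larger $f$-node, and $u_{n+1}\vartheta$ is a still larger $g$-node.

Let $f=g$. By (F2), $R\vartheta$ and $R'\vartheta$ have the same size. They are distinct, because their children have different sets of top atoms. In each later application of $f$, the left argument is larger than the right one. So sizes add at every step.

By Lemma 4, every instance of $u_n$ that generalizes $\alpha\triangleq\beta$ has size at least $n$. A complete set contains such an instance for each $n$. ∎

### 5.2 Symmetric Variables

For the rest of this section we assume:

**(H)** There is at most one unit, and no idempotent symbol is associative or unital. Either the problem is first-order or (S) holds.

Call a finite group *admissible* if it is trivial, or if its order is a power of two and there is a commutative idempotent symbol. For a value $q$, let $\mathrm{Sym}(q)$ be the group of type-preserving permutations of its loose names that fix both components.

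**Lemma 7.** *Under (H), every group $\mathrm{Sym}(q)$ is admissible.*

*Proof.* In the first-order problem there are no names. Assume (S), and let $\pi$ fix a ground pattern $u$. Suppose that $\pi$ has odd order or that no symbol is commutative. We show by induction on $|u|$ that $\pi$ fixes every loose name of $u$.

If $u$ is a rigid atom, choose its bound names among those not moved by $\pi$. Then $\pi$ fixes its head and its immediate subterms. A node of a non-commutative symbol is a word or an ordered tree, since there are no band symbols. So $\pi$ fixes each of its generators. A commutative symbol is not associative, by (S). So $\pi$ permutes the two children of its node, and fixes both because its order is odd.

Thus $\mathrm{Sym}(q)$ is trivial if no symbol is commutative. Otherwise it has no element of odd prime order, so its order is a power of two, and (S) supplies a commutative idempotent symbol. ∎

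Powers of two play a similar role in nominal unification modulo commutativity [2]. Permuted arguments are also a known difficulty in AC-unification of patterns [6].

**Lemma 8 (Averaging).** *Let $G$ be an admissible group of permutations of names, and let $r$ be a pattern. There is a $G$-invariant pattern $\mathrm{Av}_G(r)$ built from the patterns $\pi r$, $\pi\in G$, using only idempotent symbols.*

*Proof.* For trivial $G$, take $r$. Otherwise $G$ has a normal subgroup $G'$ of index two. Choose $\pi\in G\setminus G'$ and a commutative idempotent symbol $m$, and put
$$\mathrm{Av}_G(r)=m\bigl(\mathrm{Av}_{G'}(r),\ \pi\,\mathrm{Av}_{G'}(r)\bigr).$$
The group $G'$ fixes both arguments, and $\pi$ exchanges them. ∎

We now enlarge the language, borrowing from nominal sets [20] the idea of elements with prescribed symmetries. A variable $X$ may carry an admissible group $G_X$ of type-preserving permutations of its argument positions. Atoms of $X$ that differ by an element of $G_X$ are identified. We also view $G_X$ as acting on the names $\vec x$ of an atom $X(\vec x)$. Substitutions and valuations must send $X(\vec x)$ to $G_X$-invariant patterns. The description of $N$, the facts (F1)–(F6), and Lemma 3 remain valid with these atoms.

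Every pattern of the enlarged language is equivalent to an ordinary one. To see this, substitute $\mathrm{Av}_{G_X}(Y(\vec x))$ for $X(\vec x)$, where $Y$ is a fresh ordinary variable. Substituting $X(\vec x)$ for $Y(\vec x)$ undoes this step, by idempotence. By (F5), the relation $\preceq$ between ordinary patterns is unchanged. It therefore suffices to find maximal instances in the enlarged language.

### 5.3 Existence of Least General Instances

The induction needs several problems at once. For a list $Q=(q_1,\dots,q_n)$ of values, let $\mathrm{Gen}(Q)$ be the set of lists $P=(p_1,\dots,p_n)$ such that $Pw=Q$ for some witness $w$. Lists are ordered by simultaneous instantiation, and each has finitely many witnesses. Call $Q$ *good* if every $P\in\mathrm{Gen}(Q)$ has an instance that is maximal in $\mathrm{Gen}(Q)$.

Call $P\in\mathrm{Gen}(Q)$ *settled* if, under every witness, each $p_i$ either is a variable atom or contains only variable atoms of rank less than $\rho(q_i)$.

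**Lemma 9.** *Under (H), every $P\in\mathrm{Gen}(Q)$ has a settled instance in $\mathrm{Gen}(Q)$.*

*Proof.* Among the instances of $P$ in $\mathrm{Gen}(Q)$, choose one with the fewest variables. Subject to this, minimize the sum of their arities, and then maximize $\sum_X|G_X|$. Call the result $P$ again, and let $w$ be any of its witnesses.

Apply the substitution from the proof of Lemma 2, now giving $Z_q$ the group $\mathrm{Sym}(q)$. This group is admissible by Lemma 7. The substitution respects each $G_X$, because $G_X$ fixes the value of $X(\vec x)$. By the choice of $P$, it cannot remove a variable, merge two variables, drop an argument, or enlarge a group. Hence $w$ is lean, and each $G_X$ is the full symmetry group of the value of $X(\vec x)$. It follows that

$(*)$ variable atoms with equal values are equal.

Suppose $p_i$ is not a variable atom, and take a shortest representative. Call a subterm of value $q_i$ *proper* if all its variable atoms have rank less than $\rho(q_i)$. By Lemma 3, a subterm of value $q_i$ is a variable atom, is proper, or has the form $f(r_1,r_2)$ with $f$ idempotent and both $r_j$ of value $q_i$. So $p_i$ is built by idempotent symbols from pieces of value $q_i$, each of which is a variable atom or proper.

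If all pieces were variable atoms, $(*)$ and idempotence would make $p_i$ a variable atom. So some piece $r$ is proper.

Suppose another piece is a variable atom $X(\vec x)$. By (L2) and (F5), the loose names of $r$ are loose in $q_i$, and hence lie in $\vec x$. The group $G_X$ fixes $q_i$, so $\mathrm{Av}_{G_X}(r)$ has the value $q_i$. We may therefore substitute it for $X(\vec x)$ and remain in $\mathrm{Gen}(Q)$.

All atoms of $X$ have rank $\rho(q_i)$, so $X$ does not occur in $r$. The substitution thus removes $X$ and introduces no variable, contrary to the choice of $P$. Hence all pieces are proper, and $P$ is settled. ∎

The next lemma handles the fact that an instance may have witnesses other than the one used to construct it.

**Lemma 10.** *Let $P\in\mathrm{Gen}(Q)$, and let the list $L$ consist of one atom for each variable of $P$. If $Lw$ is good for every witness $w$ of $P$, then $P$ has an instance that is maximal in $\mathrm{Gen}(Q)$.*

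*Proof.* For a substitution $\sigma$, let $W(\sigma)$ be the finite set of witnesses $w$ of $P$ such that $L\sigma\in\mathrm{Gen}(Lw)$. Then
$$W(\sigma\vartheta)\subseteq W(\sigma),\qquad\text{and}\qquad P\sigma\in\mathrm{Gen}(Q)\iff W(\sigma)\ne\emptyset.$$
Choose $\sigma$ such that $W(\sigma)$ is nonempty and minimal under inclusion, and fix $w\in W(\sigma)$. Since $Lw$ is good, some $L\sigma\vartheta$ is maximal in $\mathrm{Gen}(Lw)$. In particular, $P\sigma\vartheta\in\mathrm{Gen}(Q)$.

Suppose $P\sigma\vartheta\varphi\in\mathrm{Gen}(Q)$. Then $W(\sigma\vartheta\varphi)$ is nonempty, so it equals $W(\sigma)$ and contains $w$. Thus $L\sigma\vartheta\varphi\in\mathrm{Gen}(Lw)$. By maximality, $L\sigma\vartheta\varphi\psi=L\sigma\vartheta$ for some $\psi$. Hence $P\sigma\vartheta\varphi\psi=P\sigma\vartheta$, and $P\sigma\vartheta$ is maximal. ∎

**Theorem 11.** *Under (H), every problem has a minimal complete set of generalizations. If there is an idempotent symbol, this set is infinite for some first-order problem.*

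*Proof.* We show that every list $Q$ is good, by induction on the multiset of its ranks in the well-founded multiset ordering. Let $P\in\mathrm{Gen}(Q)$.

Suppose first that $P$ has a settled instance $P'\in\mathrm{Gen}(Q)$ with a component that is not a variable atom. Let $L$ list one atom for each variable of $P'$, and let $w$ be any witness of $P'$.

The variables that form whole components of $P'$ correspond injectively to entries of $Q$ of the same rank. Every other variable has smaller rank than some entry whose component is not a variable atom. There is at least one such entry, so the multiset of ranks of $Lw$ is smaller than that of $Q$. By the induction hypothesis and Lemma 10, $P'$ has a maximal instance.

Suppose now that all settled instances of $P$ in $\mathrm{Gen}(Q)$ consist of variable atoms. Up to renaming of variables, only finitely many instances of $P$ consist of variable atoms, because their arguments are loose names of $P$. Choose $P'$ maximal among those in $\mathrm{Gen}(Q)$. There is at least one by Lemma 9.

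If $P'\preceq P''\in\mathrm{Gen}(Q)$, Lemma 9 gives a settled $P'''\succeq P''$ in $\mathrm{Gen}(Q)$. It consists of variable atoms, so $P'''\preceq P'$. Hence $P'$ is maximal in $\mathrm{Gen}(Q)$.

Taking $Q=((s,t))$ proves the first claim. The second follows from Lemma 6 with $f=g$. ∎

## 6 Nullary Cases

A generalization that is an instance of an lgg is itself an lgg. To show that $p$ is not an lgg, we may therefore first replace it by any instance that is a generalization. We then construct generalizations $p_n\succeq p$ such that $p_n\vartheta=p$ implies $|p|\ge n$. For $n>|p|$, this gives $p\prec p_n$.

### 6.1 First-Order Problems

The first problem is the one used by Cerna and Kutsia [14]; see also [8]. The proof below is independent of the remaining axioms.

**Theorem 12.** *If $f$ and $g$ are distinct unital symbols, then $e_f\triangleq e_g$ has no lgg.*

*Proof.* A generalization $p$ is not ground. Let $X$ be one of its variables, and let $Y$ be a fresh variable with value $(e_g,e_f)$. The terms
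$$z_0=g(p,Y),\qquad z_{n+1}=g(e_f,f(e_g,z_n))$$
all have the value $(e_f,e_f)$. So $p_n=p\{X\mapsto f(X,z_n)\}$ is a generalization.

Suppose $p_n\vartheta=p$. The terms $p_n$ and $z_i$ have the same variables, so no $z_i\vartheta$ is ground. By (F1) and (F3), $f(e_g,z_i\vartheta)$ is an $f$-node of size at least $|z_i\vartheta|$. By (F3), $z_{i+1}\vartheta$ is larger still. Hence $|p|\ge|z_n\vartheta|\ge n$. ∎

**Theorem 13.** *Suppose the only unital symbol $f$ is idempotent and not associative. Then $h(a,a)\triangleq h(b,e)$, with $h,a,b$ free, has no minimal complete set of generalizations.*

*Proof.* We show that no generalization $p=h(r,r')$ is an lgg. Then the generalization $h(Y,X)$ has no lgg among its instances.

Fix a witness. By (F5), $r$ and $r'$ contain no free constants. By (F4), their subterms have values in $\{a,e\}\times\{b,e\}$, and all subterms of a term with right value $e$ have right value $e$.

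Change to $a$ the left value of every variable whose right value is $b$. Subterms with right value $e$ are unaffected. By induction, every subterm with right value $b$ now has left value $a$. For a subterm with root $f$, this follows from $f(a,a)=f(a,e)=f(e,a)=a$. For any other equational root, (F4) shows that the symbol is idempotent and that both arguments have right value $b$. So the new valuation is again a witness.

By Lemma 2 we may now assume that $p$ has just two variables: $Y$ of value $(a,b)$ and $X$ of value $(a,e)$. The only variable of $r'$ is $X$. The terms
$$z_0=Y,\qquad z_{n+1}=f(z_n,X)$$
have the value $(a,b)$, so $p_n=p\{Y\mapsto z_n\}$ is a generalization.

Suppose $p_n\vartheta=p$, and evaluate with the witness of $p$. Since $r'\vartheta$ has the value $(a,e)$, so does $X\vartheta$. The constant $b$ must therefore occur in the right value of $Y\vartheta$, and hence in that of every $z_i\vartheta$. So $z_i\vartheta$, $X\vartheta$, and $e$ are distinct. By (F2), $|p|\ge|z_n\vartheta|\ge n$. ∎

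**Theorem 14.** *Suppose there is at most one unit, $f$ is a band symbol, and $g\ne f$ is idempotent. Take $\alpha,\beta$ from Section 5.1, and new free constants $h,c$. Then $f(h(\alpha),c)\triangleq h(\beta)$ has no lgg.*

*Proof.* Write $\hat\alpha=h(\alpha)$, $s=f(\hat\alpha,c)$, and $t=h(\beta)$. Let $p$ be a generalization with a lean witness $w$. A rigid top atom of $p$ has left value $\hat\alpha$ or $c$ and right value $t$. So its head is $h$ and its value is $(\hat\alpha,t)$. Write
$$p=T(Y_1,\dots,Y_l,h(v_1),\dots,h(v_m)),$$
where the displayed arguments are the top atoms and $T$ consists of equational symbols and units.

Let $B$ be the set of $f$-products of $\hat\alpha$ and $c$, together with $e$ if there is a unit. If an equational symbol applied to two arguments gives an element of $B$, then both arguments lie in $B$. This follows from Lemma 1 for $f$ and from (F4) for the other symbols. The same holds for $\{t,e\}$.

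So each $Y_i$ has a value in $B\times\{t,e\}$. By (L1), this value contains $h$ or $c$. Neither constant occurs in $\alpha$ or $\beta$, so no $Y_i$ occurs in any $v_j$.

Take $u_n$ from Section 5.1 with fresh variables, and a fresh $Z$ of value $(c,t)$. By Lemma 1(3), there are homomorphisms $\chi,\psi,\varphi$ with
$$\chi(\hat\alpha)=h(u_n),\quad \chi(c)=f(h(u_n),Z),\qquad \psi(\hat\alpha)=\hat\alpha,\quad\psi(c)=s,\qquad \varphi(\hat\alpha)=\varphi(c)=t.$$
For $u\in B$, the term $\chi(u)$ has the value $(\psi(u),\varphi(u))$.

Obtain $p_n$ from $p$ by substituting $\chi(Y_iw_1)$ for each $Y_i$. Applying $\psi$ and $\varphi$ to the equation $T(Y_1w_1,\dots,Y_lw_1,\hat\alpha,\dots,\hat\alpha)=s$ shows that $p_n$ has the value
$$(\psi(s),\varphi(s))=\bigl(f(\hat\alpha,f(\hat\alpha,c)),\,f(t,t)\bigr)=(s,t).$$
So $p_n$ is a generalization. Some $Y_iw_1$ contains $c$, so $u_n$ is a subterm of $p_n$. If $p_n\vartheta=p$, Lemmas 4 and 6 give $|p|\ge|u_n\vartheta|\ge n$. ∎

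### 6.2 Problems with Bound Variables

**Theorem 15.** *Suppose there is at most one unit, idempotent symbols exist, and none of them is associative or unital. If (S) fails, some pattern problem has no lgg.*

*Proof.* Since (S) fails, we are in one of two cases:

- some $g$ is commutative and no idempotent symbol is commutative, and we put $\ell=2$;
- some $g$ is associative and commutative, and we put $\ell=3$.

Let $\vec x=x_1,\dots,x_\ell$ be names of type $\delta$, and let $u=h(g(x_1,\dots,x_\ell))$ with $h$ free. Every permutation of $\vec x$ fixes $u$. Let $d$ be the unit if there is one, and a free constant of type $\delta$ otherwise. Consider
$$\lambda\vec x.u\triangleq\lambda\vec x.d.$$

Let $\lambda\vec x.p$ be a generalization with a lean witness, where $p$ is a shortest representative. By (F4), subterms reached through equational symbols have the value $(u,d)$ or $(e,e)$. So $p$ has no rigid atoms.

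By Lemma 3(1), a subterm of value $(e,e)$ is $e$ itself. By (F4), it could only be an argument of the unital symbol, and then $p$ would not be shortest. So every subterm has the value $(u,d)$, and by (F4) all equational symbols in $p$ are idempotent. By (L2) and (L3), there is a single variable $X$, and its arguments are always a permutation of $\vec x$.

Call a pattern *pure* if it can be built by idempotent symbols from the atoms $X(\tau\vec x)$, where $\tau$ permutes $\vec x$. Thus $p$ is pure. By (F2), if $f$ is idempotent and $f(r_1,r_2)$ is pure, then $r_1$ and $r_2$ are pure.

Let $\pi$ be the cycle $(x_1\,\cdots\,x_\ell)$. No pure pattern is fixed by $\pi$. This is clear for atoms. If $\pi$ fixes a node $f(r_1,r_2)$ with $r_1\ne r_2$, then it fixes $r_1$: for $\ell=2$ because $f$ is not commutative, and for $\ell=3$ because $\pi$ has odd order. The claim follows by induction.

Choose an idempotent symbol $f$ and put
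$$z_0=X(\vec x),\qquad z_{n+1}=f(z_n,\pi z_n).$$
These patterns have the value $(u,d)$, so $p_n=p\{X\mapsto\lambda\vec x.z_n\}$ gives a generalization.

Suppose $p_n\vartheta=p$. The pure pattern $p$ is then built by idempotent symbols from permuted copies of $z_0\vartheta$. Hence $z_0\vartheta$ is pure, and so is every $z_i\vartheta$. It follows that $z_i\vartheta\ne\pi(z_i\vartheta)$, and (F2) gives $|z_{i+1}\vartheta|=2|z_i\vartheta|$. Therefore $|p|\ge2^n$. ∎

## 7 Classification and Decidability

**Theorem 16 (Classification).** *Let $\mathcal E$ be a nonempty theory as in Section 2, with one base type, binary equational symbols on it, distinct units, and free constants of all types.*

1. *Suppose there is at most one unit, and either no idempotent symbol or exactly one, which is associative. Then first-order and pattern anti-unification are both finitary.*
2. *Suppose there is at most one unit, idempotent symbols exist, and none of them is associative or unital. Then first-order anti-unification is infinitary. Pattern anti-unification is infinitary if (S) holds and nullary otherwise.*
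3. *In every other case, both problems are nullary.*

*Proof.* Part 1 is Theorem 5. Part 2 follows from Theorems 11 and 15.

For part 3, Theorem 12 covers two or more units. Otherwise some idempotent symbol $f$ is associative or unital. If $f$ is associative, there is a second idempotent symbol, because part 1 does not apply, and Theorem 14 gives the result. If $f$ is not associative, it is unital, and Theorem 13 gives the result. ∎

The empty theory is unitary in both settings [5, 21, 23].

Individual lggs can be recognized even in the nullary theories. The proof is a finite-state argument in the spirit of Burghardt's grammars [7].

**Theorem 17 (Decidability).** *For every theory as in Section 2, it is decidable whether a given pattern is an lgg of two given terms. Whenever a minimal complete set exists, one can be enumerated effectively.*

*Proof.* First check that the given $p$ is a generalization. It fails to be an lgg exactly when some generalization $p\sigma$ satisfies $p\sigma\not\preceq p$. This last property passes to instances of $p\sigma$. By Lemma 2, we may therefore require that $p\sigma$ is over $V$ and has the witness $w^0$.

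Let $M=\max(|p|,|s|,|t|)$. Let $\Theta$ contain the two components of $w^0$. Let it also contain all substitutions on $V$ whose bodies have size at most $|p|$ and use only the variables and free constants of $p$, plus one default constant of type $\delta$. The set $\Theta$ is finite. If $p\sigma\preceq p$, then $p\sigma\vartheta=p$ for some $\vartheta\in\Theta$.

The *profile* of a pattern $r$ over $V$ consists of its set of loose names and the tuple $(r\vartheta)_{\vartheta\in\Theta}$, with entries of size greater than $M$ replaced by $\bot$. By (F1), the profile of a pattern can be computed from its root and the profiles of its immediate subterms. Whether $p\sigma w^0=(s,t)$, and whether $p\sigma\preceq p$, depends only on the profiles of the patterns $X(\vec x)\sigma$ for the variables $X$ of $p$.

If $p\sigma w^0=(s,t)$, then by (L2) every subterm of these patterns has at most $2M$ loose names. The types of their names and the lengths of their $\lambda$-prefixes are among those found in $s,t$. After $\alpha$-conversion, they can therefore be written with a computable finite pool of names that includes the lists $\vec x$.

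Over this pool and the free constants of $s,t$, there are finitely many profiles. We compute those that occur by starting from the leaves and closing under the term constructors. Testing every assignment of profiles to the atoms $X(\vec x)$, with loose names contained in $\vec x$, decides whether a suitable $\sigma$ exists.

For the second claim, enumerate all patterns and output each lgg that is not equivalent to an earlier output. ∎

## 8 Conclusion

We determined the type of first-order and of higher-order pattern anti-unification for all disjoint combinations of associativity, commutativity, idempotence, and unit laws on one base type, in the presence of free symbols. In this class, adding bound variables preserves finitariness. It can destroy the existence of minimal complete sets in the infinitary theories, and does so exactly when the theory creates symmetries of names that its idempotent symbols cannot absorb.

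The classification does not cover shared units, several base types, or equational symbols on function types; the setting of [11] admits the last two. It also leaves open whether the type of an individual problem is computable, and the complexity of recognizing lggs.
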